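# Outer coderivative conditions for calmness and the dimension of efficient frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong, Kruger and Yao gave a coderivative condition for the calmness of the efficient solution map in parametric vector optimization. We ask which problems can satisfy it. Consider a locally Lipschitz objective from $\mathbb R^n$ to $\mathbb R^m$, $m\ge2$, an ordering cone with nonempty interior, and an efficient solution on the boundary of the solution set. If the condition holds there, then the local Hausdorff dimension of the efficient frontier lies between $\max\{m-n,(m-1)/2\}$ and $\min\{n,m-1\}$. Every integer in this range occurs. Hence the condition can hold at such a solution exactly when $m\le 2n$. For semialgebraic data the dimension must be $m-1$, and the exact bound is $m\le n+1$.

**Key words.** Vector optimization, efficient frontier, calmness, outer coderivative, Hausdorff dimension.

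**AMS subject classifications.** 49J53, 90C29, 90C31, 28A78.

## 1 Introduction

This paper studies the scope of a known calmness criterion in parametric vector optimization. We start with the setting.

Let $P$ be a metric space and $f:P\times\mathbb R^n\to\mathbb R^m$, where $n\ge1$ and $m\ge2$. Throughout, $K\subset\mathbb R^m$ is a pointed closed convex cone with nonempty interior. A point $y$ of a set $Q$ is *efficient* if $(y-K)\cap Q=\{y\}$. The *efficient frontier* $\mathcal F(p)$ consists of the efficient points of $f(p,\mathbb R^n)$, and the *efficient solution map* is
$$\mathcal S(p):=\{x\mid f(p,x)\in\mathcal F(p)\}.$$
This map is *calm* at a point $(\bar p,\bar x)$ of its graph if, for some $\ell>0$, one has $\operatorname{dist}(x,\mathcal S(\bar p))\le\ell\,d(p,\bar p)$ for all $(p,x)$ in the graph near $(\bar p,\bar x)$.

Chuong, Kruger and Yao [4, Theorem 3.5] derived calmness from three assumptions on the multifunction $\mathcal F(p)-f(p,x)$. One controls the dependence on $p$. The other two involve only the problem at $\bar p$, and they are our subject. We therefore drop the parameter and write
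$$f:\mathbb R^n\to\mathbb R^m,\qquad \mathcal S=f^{-1}(\mathcal F),\qquad H(x):=\mathcal F-f(x),\qquad \bar y:=f(\bar x).$$

**Definition 1.1** The *outer coderivative condition* (OC) holds at $\bar x\in\mathcal S$ if $\operatorname{gph}H$ is closed around $(\bar x,0)$ and the constant
$$\lim_{\delta\downarrow0}\inf\left\{\|x^*\|\ \middle|\ \begin{array}{l}x^*\in\widehat D^*H(x,y)(y^*),\ x\in B_\delta(\bar x)\setminus\mathcal S,\ y\in H(x),\\ \|y\|\le\delta,\ \|y^*\|=1,\ \big|\langle y^*,y\rangle-\|y\|\big|<\delta\end{array}\right\}\tag{1.1}$$
is positive. We call $\bar x\in\mathcal S$ a *boundary solution* if $\bar x\notin\operatorname{int}\mathcal S$.

At interior solutions calmness is automatic, so only boundary solutions are of interest.

The exclusion of the points of $\mathcal S$ in (1.1) goes back to the outer coderivative of Ioffe and Outrata [10]. It is essential here, because the ordinary coderivative criterion [12] would make $H$ open at $(\bar x,0)$, which efficiency forbids. Related criteria for calmness and metric subregularity are developed in [6, 9, 11, 16], and a multifunction of the same form is used for second-order sensitivity in [1]. To our knowledge, the restrictions that (OC) places on the frontier have not been examined.

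We measure the frontier by its local Hausdorff dimension
$$\dim_{\bar y}\mathcal F:=\lim_{\rho\downarrow0}\dim_H(\mathcal F\cap B_\rho(\bar y)).$$
For a locally Lipschitz $f$ satisfying (OC) at a boundary solution $\bar x$, we prove that
$$\max\Big\{m-n,\ \frac{m-1}2\Big\}\le\dim_{\bar y}\mathcal F\le\min\{n,\ m-1\}.\tag{1.2}$$
Every integer in this range is attained, for every $K$. Such problems therefore exist exactly when $m\le2n$. If $f$ and $K$ are also semialgebraic, the dimension must be $m-1$, and the exact bound becomes $m\le n+1$. If $f$ is strictly differentiable at $\bar x$, then (OC) cannot hold. We do not classify noninteger dimensions. In particular, for even $m$ we leave open whether values in $[(m-1)/2,m/2)$ occur.

Section 2 collects notation and tools from geometric measure theory. Section 3 proves a covering theorem with an exceptional set and applies it to rescalings of the problem to obtain the dimension bounds. Section 4 constructs problems that attain them.

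## 2 Preliminaries and auxiliary results

All norms are Euclidean unless stated otherwise. Closed and open balls are denoted by $B_r(x)$ and $U_r(x)$, and $E-G$ is the algebraic difference of two sets. We write $\mathcal H^s$ for Hausdorff measure and $\overline{\dim}_B$ for upper box dimension. Convergence of closed sets is in the Painlevé–Kuratowski sense.

The *Fréchet normal cone* $\widehat N(a;A)$ consists of the vectors $\nu$ with $\langle\nu,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in A$. The *limiting normal cone* $N(a;A)$ consists of the limits of Fréchet normals at points tending to $a$. If $a$ is a nearest point of $A$ to $a+t\nu$ for some $t>0$, then $\nu$ is a *proximal normal*, and hence a Fréchet normal. The Fréchet subdifferential is denoted by $\widehat\partial$, and $x^*\in\widehat D^*H(x,y)(y^*)$ means that $(x^*,-y^*)\in\widehat N((x,y);\operatorname{gph}H)$. See [12, 13].

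We use three known facts.

**Lemma 2.1**

(i) [7, Chapter 7] *If $G$ is bounded, then $\dim_H(E\times G)\le\dim_HE+\overline{\dim}_BG$. The same bound thus holds for $E-G$ and $G-E$.*

(ii) [13, Exercise 6.18] *If closed sets $A_i$ converge to $A$, then each $\nu\in N(a;A)$ is a limit, along a subsequence, of proximal normals to $A_i$ at points $a_i\to a$.*

(iii) [15, Corollary 5.7] *For a semialgebraic set of dimension at most $l$ there is $C$ such that its intersection with any ball of radius $t$ is covered by at most $C\varepsilon^{-l}$ balls of radius $\varepsilon t$, for all $0<\varepsilon<1$.*

The next lemma adapts to Lipschitz images the construction of small microsets by Fraser, Howroyd, Käenmäki and Yu [8].

**Lemma 2.2** *Let $Z\subset\mathbb R^n$ be closed and $\bar z\in Z$. Let $h$ be Lipschitz on $B_\rho(\bar z)$, with $\dim_Hh(Z\cap B_\rho(\bar z))<\alpha$. Then there are $z_i\in Z$ with $z_i\to\bar z$, and $t_i\downarrow0$, such that the sets*
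$$E_i:=t_i^{-1}\big(h(Z\cap B_{t_i}(z_i))-h(z_i)\big)$$
*converge in the Hausdorff metric to a compact set $E$ with $\overline{\dim}_BE\le\alpha$.*

**Proof.** We may assume that $h$ is $1$-Lipschitz. Fix an integer $i>\max\{2,1/\rho\}$. Call a pair $(z,t)$ admissible if $z\in Z$, $t>0$ and $B_{2t}(z)\subset B_{1/i}(\bar z)$. We claim that some admissible pair $(z_i,t_i)$ has the following property: for every $\delta\in[1/i,1/2]$, each $5\delta t_i$-separated subset of $h(Z\cap B_{t_i}(z_i))$ has fewer than $\delta^{-\alpha}$ points.

Suppose not. Then for each admissible $(z,t)$ there are $\delta\in[1/i,1/2]$ and at least $\delta^{-\alpha}$ points $z'\in Z\cap B_t(z)$ with $5\delta t$-separated images. Call the pairs $(z',\delta t)$ its children. They are admissible, since $B_{2\delta t}(z')\subset B_{2t}(z)$. Attach to $(z,t)$ the compact cell $h(Z\cap B_{2t}(z))$. The cells of its children lie in this cell, at mutual distances at least $\delta t\ge t/i$.

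Start from $(\bar z,t_0)$, where $t_0=1/(2i)$, and repeatedly divide a unit mass equally among children. This defines a probability measure on $h(Z\cap B_\rho(\bar z))$ that gives the cell of $(z,t)$ mass at most $(t/t_0)^\alpha$. A set of diameter $s\in(0,t_0/i)$ meets at most one child cell of any pair with $t>is$. Its mass is therefore at most $(is/t_0)^\alpha$. The mass distribution principle [7, Chapter 4] gives $\dim_Hh(Z\cap B_\rho(\bar z))\ge\alpha$, a contradiction.

The claim is proved. A subsequence of the sets $E_i\subset B_1(0)$ converges in the Hausdorff metric. For every $\delta\le1/2$, the limit is covered by at most $\delta^{-\alpha}$ balls of radius $6\delta$. $\square$

## 3 Dimension of the efficient frontier

We first prove a covering theorem for a mapping and a closed set, and then apply it to $f$ and $\mathcal F$.

Let $c>0$, let $\mathcal N\subset\mathbb R^m$, and let $\Omega\subset\mathbb R^n$ be open. We say that a continuous mapping $g$ is *$(c,\mathcal N)$-steep on $\Omega$* if
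$$\min_{x'\in B_t(x)}\langle\nu,g(x')-g(x)\rangle\le-ct\|\nu\|\qquad\text{whenever }\nu\in\mathcal N,\ B_t(x)\subset\Omega.\tag{3.1}$$

**Theorem 3.1** *Let $\Omega\subset\mathbb R^n$ be open, $A\subset\mathbb R^m$ closed, $x_0\in\operatorname{cl}\Omega$, $a_0\in A$ and $R>0$. Suppose that:*

(i) *$g$ is $L$-Lipschitz on $B_R(x_0)$ and $(c,\mathcal N)$-steep on $\Omega\cap U_R(x_0)$;*

(ii) *$\widehat N(a;A)\subset\mathcal N$ for all $a\in A\cap U_R(a_0)$;*

(iii) *the set $D:=g(\operatorname{bd}\Omega\cap B_R(x_0))-(A\cap B_R(a_0))$ satisfies $\mathcal H^{m-1}(D)=0$.*

*Then, with $\kappa:=2+2(L+1)/c$,*
$$U_{R/\kappa}(g(x_0)-a_0)\subset g(\operatorname{cl}\Omega\cap B_R(x_0))-(A\cap B_R(a_0)).$$

The proof combines the usual variational argument for openness [12] with path lifting, as used for Lipschitz quotients in [2].

**Proof.** For $z=(x,a)$ put $\|z\|:=\|x\|+\|a\|$ and $\Phi(z):=g(x)-a$. Let $z_0:=(x_0,a_0)$ and
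$$C:=(\operatorname{cl}\Omega\cap B_R(x_0))\times(A\cap B_R(a_0)),\qquad C^\circ:=(\Omega\cap U_R(x_0))\times(A\cap U_R(a_0)).$$

*Step 1.* Let $z_1=(x_1,a_1)\in C^\circ$. We show that if $\rho:=\|v-\Phi(z_1)\|$ is small, then $v=\Phi(z)$ for some $z\in C^\circ$ with $\|z-z_1\|\le\kappa\rho$.

Let $z=(x,a)$ minimize $\|\Phi(z)-v\|+\frac c2\|x-x_1\|$ over the compact set $C$. Comparison with $z_1$ gives
$$\|\Phi(z)-v\|\le\rho,\qquad\|x-x_1\|\le2\rho/c,\qquad\|a-a_1\|\le2L\rho/c+2\rho.$$
Thus $\|z-z_1\|\le\kappa\rho$, and $z\in C^\circ$ when $\rho$ is small.

Suppose that $\nu:=g(x)-v-a\ne0$. Since $a$ locally minimizes the distance from $g(x)-v$ to $A$, we have $\nu\in\widehat N(a;A)\subset\mathcal N$. For small $t$, (3.1) provides $x'\in B_t(x)$ with
$$\|\nu+g(x')-g(x)\|^2\le\|\nu\|^2-2ct\|\nu\|+L^2t^2.$$
Replacing $x$ by $x'$ lowers the first term of the minimized function by at least $ct-O(t^2)$ and raises the second by at most $ct/2$. This is impossible, so $\Phi(z)=v$.

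*Step 2.* Let $0<\|w\|<R/\kappa$ and $0<\varepsilon<R-\kappa\|w\|$. By Step 1, the image of the nonempty set $\{z\in C^\circ\mid\|z-z_0\|<\varepsilon\}$ is open. By (iii), $D+\mathbb Rw$ has Lebesgue measure zero. We can therefore choose $z_1\in C^\circ$ with $\|z_1-z_0\|<\varepsilon$ such that the line $\Phi(z_1)+\mathbb Rw$ misses $D$.

By compactness, there is a largest $\tau\in[0,1]$ for which some $z=(x,a)\in C$ satisfies
$$\Phi(z)=\Phi(z_1)+\tau w,\qquad\|z-z_1\|\le\kappa\tau\|w\|.$$
Here $\|z-z_0\|<R$, and $x\notin\operatorname{bd}\Omega$ because $\Phi(z)\notin D$. Thus $z\in C^\circ$, and Step 1 forces $\tau=1$. Letting $\varepsilon\downarrow0$, we obtain $\Phi(z_0)+w\in\Phi(C)$. $\square$

For the rest of this section $f$ is locally Lipschitz. We next express (OC) in terms of $f$ and $\mathcal F$.

**Proposition 3.2** *Condition* (OC) *holds at $\bar x\in\mathcal S$ if and only if $\mathcal F$ is closed around $\bar y$ and there are $c,r>0$ such that*
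$$\|x^*\|\ge c\|\nu\|\quad\text{for all }x\in U_r(\bar x)\setminus\mathcal S,\ a\in\mathcal F\cap U_r(\bar y),\ \nu\in\widehat N(a;\mathcal F),\ x^*\in\widehat\partial\langle\nu,f\rangle(x).\tag{3.2}$$
*In this case, for small $r$, the set $U_r(\bar x)\setminus\mathcal S$ is open and $f$ is $(c,\mathcal N)$-steep on it, where*
$$\mathcal N:=\operatorname{cl}\bigcup\{\widehat N(a;\mathcal F)\mid a\in\mathcal F\cap U_r(\bar y)\}.$$

**Proof.** The locally bi-Lipschitz map $(x,a)\mapsto(x,a-f(x))$ takes $\mathbb R^n\times\mathcal F$ onto $\operatorname{gph}H$. So the two closedness conditions agree, and they make $\mathcal S$ closed around $\bar x$. Moreover, $x^*\in\widehat D^*H(x,a-f(x))(-\nu)$ means that
$$\langle x^*,x'-x\rangle-\langle\nu,f(x')-f(x)\rangle+\langle\nu,a'-a\rangle\le o(\|x'-x\|+\|a'-a\|)$$
for $x'\in\mathbb R^n$ and $a'\in\mathcal F$. This holds exactly when $x^*\in\widehat\partial\langle\nu,f\rangle(x)$ and $\nu\in\widehat N(a;\mathcal F)$. The last restriction in (1.1) is automatic when $\|y\|<\delta/2$, so it does not affect the limit. This proves the equivalence.

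Steepness is the decrease principle of [5], and we recall the argument. Take a unit vector $\nu$ as in (3.2), a ball $B_t(x)\subset U_r(\bar x)\setminus\mathcal S$, and numbers $0<c'<c$ and $\varepsilon>0$. By (3.2), the function
$$\langle\nu,f(\cdot)\rangle+c'(\|\cdot-x\|^2+\varepsilon^2)^{1/2}$$
has no minimizer in the interior of the ball. A minimizer $x'$ on its boundary satisfies $\langle\nu,f(x')-f(x)\rangle\le c'\varepsilon-c't$. Let $\varepsilon\downarrow0$ and $c'\uparrow c$, and then pass to limits in $\nu$. $\square$

When (OC) holds, we fix $c,r,\mathcal N$ as above and a Lipschitz constant $L$ of $f$ on $B_r(\bar x)$. Put $A:=\operatorname{cl}\mathcal F$ and $S:=\operatorname{cl}\mathcal S$. Decreasing $r$, we may assume that these sets agree with $\mathcal F$ on $U_r(\bar y)$ and with $\mathcal S$ on $U_r(\bar x)$. Efficiency gives
$$f(x)-a\notin-\operatorname{int}K\qquad\text{for all }x\in\mathbb R^n,\ a\in A.\tag{3.3}$$

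Given $x_i\in\operatorname{bd}S$ with $x_i\to\bar x$, and $t_i\downarrow0$, define
$$g_i(u):=\frac{f(x_i+t_iu)-f(x_i)}{t_i},\qquad S_i:=\frac{S-x_i}{t_i},\qquad A_i:=\frac{A-f(x_i)}{t_i}.\tag{3.4}$$
Along a subsequence, $g_i$ converges locally uniformly to an $L$-Lipschitz map $g$, while $S_i\to S_\infty$ and $A_i\to A_\infty$. Both limit sets contain $0$. Put $\Omega:=\mathbb R^n\setminus S_\infty$.

**Lemma 3.3** *These objects have the following properties.*

(i) *$g$ is $(c,\mathcal N)$-steep on $\Omega$.*

(ii) *Every point of $\operatorname{bd}\Omega$ is a limit of points $u_i\in\operatorname{bd}S_i$.*

(iii) *All Fréchet normals to $A_\infty$ belong to $N(\bar y;\mathcal F)\subset\mathcal N$.*

(iv) *The sets $g_i(\mathbb R^n)-A_i$ and $g(\mathbb R^n)-A_\infty$ miss $-\operatorname{int}K$.*

**Proof.** A closed ball in $\Omega$ misses $S_i$ for large $i$. Then $g_i$ satisfies (3.1) on this ball, and (i) follows in the limit. A ball centered at a point of $\operatorname{bd}\Omega$ meets both $S_i$ and its complement for large $i$, which gives (ii). Assertions (iii) and (iv) follow from Lemma 2.1(ii) and (3.3). $\square$

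We can now prove the basic dimension inequality.

**Theorem 3.4** *Let $f$ be locally Lipschitz and let* (OC) *hold at a boundary solution $\bar x$. Then, for every $\rho>0$,*
$$\dim_Hf(\operatorname{bd}\mathcal S\cap B_\rho(\bar x))+\dim_H(\mathcal F\cap B_\rho(\bar y))\ge m-1.\tag{3.5}$$

**Proof.** Suppose that (3.5) fails. We may take $\rho<r$. Choose $\alpha$ and $\beta$ larger than the first and second dimension, respectively, with $\alpha+\beta<m-1$.

Apply Lemma 2.2 to $\operatorname{bd}S$ and $f$ at $\bar x$, and use the resulting centers and radii in (3.4). The sets $g_i(\operatorname{bd}S_i\cap B_1(0))$ converge to a compact set $E$ with $\overline{\dim}_BE\le\alpha$. By Lemma 3.3(ii),
$$g(\operatorname{bd}\Omega\cap U_1(0))\subset E.\tag{3.6}$$

We first show that $\Omega$ meets $U_1(0)$. Apply Lemma 2.2 to $A$ and the identity map at $\bar y$. A subsequence of the corresponding rescalings of $A$ converges to a closed set $G\ni0$ such that $G_0:=G\cap B_{1/2}(0)$ has $\overline{\dim}_BG_0\le\beta$. By Lemma 2.1(ii), the Fréchet normals to $G$ lie in $\mathcal N$.

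For large $i$, use Theorem 3.1 for $g_i$, the open set $\Omega_i:=\mathbb R^n\setminus S_i$ and the closed set $G$, with $x_0=0$, $a_0=0$ and $R=1/2$. By Lemma 2.1(i), the exceptional set has dimension at most $\alpha+\beta<m-1$. Hence
$$U_{1/(2\kappa)}(0)\subset g_i(\operatorname{cl}\Omega_i\cap B_{1/2}(0))-G_0.\tag{3.7}$$
If $U_1(0)\subset S_\infty$, then $\operatorname{dist}(\cdot,S_i)\to0$ uniformly on $B_{1/2}(0)$. All points of $\operatorname{cl}\Omega_i\cap B_{1/2}(0)$ are then within $o(1)$ of $\operatorname{bd}S_i$, and (3.7) yields $U_{1/(2\kappa)}(0)\subset E-G_0$. This is impossible, since $\dim_H(E-G_0)\le\alpha+\beta$.

Thus $U_1(0)$ meets both $\Omega$ and its complement. Choose $u_0\in\operatorname{bd}\Omega$ and $R>0$ with $B_R(u_0)\subset U_1(0)$. Take $u_i\in\operatorname{bd}S_i$ tending to $u_0$, and put $a_i:=g_i(u_i)\in A_i$. Then $a_i\to g(u_0)$.

For large $i$, the set $A_i\cap B_R(a_i)$ is a rescaled part of $\mathcal F\cap U_\rho(\bar y)$. So its Hausdorff dimension is less than $\beta$, and the Fréchet normals to $A_i$ at its points lie in $\mathcal N$. By (3.6) and Lemma 2.1(i), Theorem 3.1 applies to the limit map $g$, the open set $\Omega$ and the closed set $A_i$, at $(u_0,a_i)$.

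Fix $v\in-\operatorname{int}K$ with $\|v\|<R/\kappa$. For all large $i$ we obtain $v=g(u_i')-a_i'$ with $u_i'\in B_R(u_0)$ and $a_i'\in A_i$. By uniform convergence, $g_i(u_i')-a_i'\to v$. This contradicts Lemma 3.3(iv). $\square$

**Corollary 3.5** *Under the assumptions of Theorem 3.4, the bounds* (1.2) *hold. In particular, $m\le2n$.*

**Proof.** For small $\rho$, the map $f$ takes $\operatorname{bd}\mathcal S\cap B_\rho(\bar x)$ into $\mathcal F\cap B_{L\rho}(\bar y)$. So (3.5) gives $2\dim_{\bar y}\mathcal F\ge m-1$.

By Rademacher's theorem, $f$ is differentiable at some point $x$ of the nonempty open set $U_r(\bar x)\setminus S$. By (3.2), the linear map $\nabla f(x)$ is $(c,\mathcal N)$-steep on $\mathbb R^n$. Theorem 3.1 with $\Omega=\mathbb R^n$ shows that $\operatorname{Im}\nabla f(x)-(\mathcal F\cap B_\rho(\bar y))$ has interior points for every $\rho<r$. The orthogonal projection of $\mathcal F\cap B_\rho(\bar y)$ onto $(\operatorname{Im}\nabla f(x))^\perp$ therefore has nonempty interior in that subspace. Hence $\dim_{\bar y}\mathcal F\ge m-n$.

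Since $\mathcal F\subset f(\mathbb R^n)$, we have $\dim_H\mathcal F\le n$. Finally, let $B_\eta(e)\subset K$. If two points of $\mathcal F$ differ by $w+te$ with $w\perp e$, then efficiency gives $\eta|t|\le\|w\|$. Thus $\mathcal F$ is a Lipschitz graph over a subset of $e^\perp$, and $\dim_H\mathcal F\le m-1$. $\square$

For semialgebraic frontiers, only the value $m-1$ is possible.

**Theorem 3.6** *Let $f$ be locally Lipschitz and let* (OC) *hold at a boundary solution $\bar x$. If $\mathcal F$ is semialgebraic near $\bar y$, in particular if $f$ and $K$ are semialgebraic, then $\dim_{\bar y}\mathcal F=m-1$ and $m\le n+1$.*

**Proof.** By Corollary 3.5, it suffices to exclude that $\mathcal F\cap U_\rho(\bar y)$ is semialgebraic of dimension at most $m-2$ for some $\rho>0$. Suppose that it is, and take a finite Whitney stratification of this set [3, Section 9.7].

By (3.2), condition (OC) holds at all boundary solutions $z$ in a small open neighborhood of $\bar x$. Among them, choose one for which the stratum $M$ containing $f(z)$ has the largest dimension. All other strata that accumulate at $f(z)$ have larger dimension. Hence $f$ maps all boundary solutions near $z$ into $M$. We may replace $\bar x$ by $z$.

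Let $T$ be the tangent space to $M$ at $\bar y$. A Fréchet normal to $\mathcal F$ is orthogonal to the stratum through its base point. Whitney's condition (a) therefore gives
$$N(\bar y;\mathcal F)\subset T^\perp.\tag{3.8}$$

Take $x_i'\notin S$ tending to $\bar x$. Let $x_i$ be a nearest point of $S$ to $x_i'$, and use $x_i$ and $t_i:=\|x_i'-x_i\|$ in (3.4). We may assume that $(x_i'-x_i)/t_i$ converges to a unit vector $u'$. Then $U_1(u')\subset\Omega$, so $0\in\operatorname{bd}\Omega$.

By Lemma 3.3(ii), each point of $g(\operatorname{bd}\Omega)$ is a limit of rescaled differences of points of $M$ tending to $\bar y$. Since $M$ is a $C^1$ manifold, $g(\operatorname{bd}\Omega)\subset T$.

Wherever the gradient of $\operatorname{dist}(\cdot,A_\infty)$ exists, it is zero or a proximal normal to $A_\infty$. By Lemma 3.3(iii) and (3.8), it is orthogonal to $T$. This Lipschitz function is therefore constant along $T$, that is, $A_\infty+T=A_\infty$. Consequently,
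$$g(\operatorname{bd}\Omega)-A_\infty\subset-A_\infty.$$
The covering estimate of Lemma 2.1(iii), with $l=m-2$, is invariant under rescaling and passes to the limit. So $\mathcal H^{m-1}(A_\infty)=0$. Theorem 3.1 now shows that $g(\mathbb R^n)-A_\infty$ contains a neighborhood of $0$. This contradicts Lemma 3.3(iv). $\square$

In the strictly differentiable case, considered in [4, Corollary 3.9], the restriction $x\notin\mathcal S$ gains nothing.

**Proposition 3.7** *If $f$ is strictly differentiable at a boundary solution $\bar x$, then* (OC) *fails at $\bar x$.*

**Proof.** Suppose that (OC) holds. Apply (3.2) at points of differentiability outside $S$ tending to $\bar x$. In the limit, $\|\nabla f(\bar x)^*\nu\|\ge c\|\nu\|$ for all $\nu\in\mathcal N$. The map $f-\nabla f(\bar x)$ is $c/2$-Lipschitz near $\bar x$, so $f$ is $(c/2,\mathcal N)$-steep on a whole neighborhood of $\bar x$. Theorem 3.1 with $\Omega=\mathbb R^n$ then contradicts (3.3). $\square$

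## 4 Attainable dimensions

Put $d:=m-1$. Condition (OC) and Hausdorff dimension are invariant under linear changes of coordinates in $\mathbb R^m$. We may therefore assume that $\mathbb R^m=\mathbb R^d\times\mathbb R$ and, for some $\lambda>0$,
$$\{(w,s)\mid s\ge\lambda\|w\|\}\subset K,\qquad K\setminus\{0\}\subset\{(w,s)\mid s>0\}.\tag{4.1}$$
We write $t_+:=\max\{t,0\}$.

**Theorem 4.1** *Let $k$ be an integer with $\max\{m-n,(m-1)/2\}\le k\le\min\{n,m-1\}$. Then there is a Lipschitz map $f:\mathbb R^n\to\mathbb R^m$ such that $\mathcal S$ is a closed half-space and, at every boundary solution $\bar x$, condition* (OC) *holds, $\dim_{\bar y}\mathcal F=k$, and* (3.5) *is an equality.*

**Proof.** Put $j:=d-k$. Then $1\le k\le n$ and $0\le j\le\min\{k,n-1\}$.

Let $W\subset\mathbb R^d$ be spanned by the vectors $(1^p,2^p,\dots,d^p)$, $0\le p<j$, and let $\pi_W$ be the orthogonal projection onto $W$. By Vandermonde's determinant, no nonzero vector with at most $j$ nonzero coordinates is orthogonal to $W$. Hence, for some $c\in(0,1]$,
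$$\|\pi_W\xi\|\ge c\|\xi\|\qquad\text{whenever }\xi\text{ has at most }j\text{ nonzero coordinates}.\tag{4.2}$$

*Step 1: the frontier.* We use a family of cubes of Whitney type (cf. [14, Chapter VI]). Let $\mathcal Q$ consist of the closed dyadic cubes in $\mathbb R^d$, of all sizes, whose distance to $W$ is at most their side length. The parent of a cube in $\mathcal Q$ is also in $\mathcal Q$. For $Q\in\mathcal Q$ of side $2h$, put
$$\Sigma(Q):=\{y\in Q\mid\text{at least }j\text{ coordinates of }y\text{ lie in }h\mathbb Z\}.$$
This is the union of the $k$-dimensional faces of the children of $Q$. Define
$$A:=W\cup\bigcup_{Q\in\mathcal Q}\Sigma(Q).$$

The cubes with a vertex at the origin show that $A$ contains the closed set $A_0$ of points with at least $j$ zero coordinates. Near a point outside $W$, only finitely many sets $\Sigma(Q)$ contribute points outside $A_0$. Thus $A$ is closed. It is a countable union of $k$-dimensional faces together with $W$, and these faces accumulate at every point of $W$. So its local dimension at these points is $k$.

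*Step 2: its normals.* We claim that every $\xi\in\widehat N(a;A)$ has at most $j$ nonzero coordinates.

Suppose that $a\in W$ and $\xi\ne0$. For each dyadic length $h$, the point $a+h\xi/\|\xi\|$ lies in a cube of $\mathcal Q$ of side $h$. Some vertex $y\in A$ of this cube satisfies
$$\langle\xi,y-a\rangle\ge h\|\xi\|,\qquad\|y-a\|\le(1+\sqrt d)h.$$
As $h\downarrow0$, this contradicts normality.

If $a\in A_0$, then $A$ contains a coordinate $k$-plane through $a$, and the claim follows.

In the remaining case, take a largest $Q\in\mathcal Q$ with $a\in\Sigma(Q)$, and let $2h$ be its side. Fewer than $j$ coordinates of $a$ lie in $2h\mathbb Z$, since otherwise the parent of $Q$ could be used. Choose a set $J$ of $j$ indices that includes these coordinates and has $a_l\in h\mathbb Z$ for all $l\in J$. Near $a$, the plane $\{y\mid y_l=a_l,\ l\in J\}$ lies in $\Sigma(Q)$. Hence $\xi_l=0$ for $l\notin J$.

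*Step 3: a parametrization.* Below, $C$ and $N$ depend only on $d$. Let $\sigma$ be a $k$-dimensional face, of side $h$, of a child of some $Q\in\mathcal Q$. Fix a vertex $p_\sigma$ of $\sigma$ and a point $u_\sigma\in W$ nearest to $Q$.

The points $p_\sigma$ and $u_\sigma$ are joined in $A$ by a path of length at most $Ch$. Indeed, all dyadic cubes of side $2h$ meeting a shortest segment from $Q$ to $u_\sigma$ belong to $\mathcal Q$. Since $k\ge1$, their edges and those of their children lie in $A$. These edges lead from $p_\sigma$ to a cube containing $u_\sigma$. Continuing along the edges of nested dyadic cubes containing $u_\sigma$ adds a geometric series of lengths.

Identify $\mathbb R^n$ isometrically with $W\times\mathbb R^{n-1-j}\times\mathbb R$. Write $x=(u,w,t)$ and $\pi(x):=u$. For each face $\sigma$, fewer than $N$ other faces $\sigma'$ of the same side $h$ satisfy $\|u_\sigma-u_{\sigma'}\|\le h$. We can thus assign colors $i(\sigma)\in\{1,\dots,N\}$ so that such faces have different colors. The closed balls with centers and radii
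$$z_\sigma:=\Big(u_\sigma,\,0,\,-h-\frac{i(\sigma)h}{N+1}\Big),\qquad\rho_\sigma:=\frac h{3(N+1)}$$
lie in the slabs $\{h<-t<2h\}$ and are pairwise disjoint.

Define $g:=\pi$ outside these balls. Inside the ball of $\sigma$, put $\theta:=\|x-z_\sigma\|/\rho_\sigma$ and define $g$ as follows.

- For $1/2\le\theta\le1$, let $g(x):=u_\sigma+(2\theta-1)(\pi(x)-u_\sigma)$.
- As $\theta$ decreases from $1/2$ to $1/4$, let $g(x)$ traverse the path from $u_\sigma$ to $p_\sigma$ at constant speed.
- On $\{\theta\le1/4\}$, let $g$ map onto $\sigma$ and equal $p_\sigma$ on the boundary sphere. Here we use a rescaled copy of one fixed Lipschitz map from the unit ball onto $[0,1]^k$ that vanishes on the unit sphere. Such a map exists because $k\le n$.

The maps $g-\pi$ on the balls are uniformly Lipschitz and vanish on their boundaries. Hence $g$ is Lipschitz. Also $g(\{t\le0\})=A$, and $g=\pi$ on $\{t\ge0\}$.

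*Step 4: the problem.* Put $f(x):=(g(x),t_+)$. Its image is $(A\times\{0\})\cup(W\times\mathbb R_+)$. By (4.1),
$$\mathcal F=A\times\{0\},\qquad\mathcal S=\{t\le0\},\qquad f(\operatorname{bd}\mathcal S)=W\times\{0\}.$$
Let $\nu=(\xi,s)$ be a Fréchet normal to $\mathcal F$. Outside $\mathcal S$, the function $\langle\nu,f\rangle$ is linear with gradient $(\pi_W\xi,0,s)$. Step 2 and (4.2) give (3.2), so (OC) holds. The two dimensions in (3.5) are $j$ and $k$, and $j+k=m-1$. $\square$

**Corollary 4.2** *A locally Lipschitz map $f:\mathbb R^n\to\mathbb R^m$ satisfying* (OC) *at some boundary solution exists if and only if $m\le2n$. If $K$ is semialgebraic, then $f$ can in addition be chosen semialgebraic if and only if $m\le n+1$.*

**Proof.** Necessity was proved in Section 3. If $m\le2n$, apply Theorem 4.1 with $k=\min\{n,m-1\}$.

Let $m\le n+1$. Denote the last coordinate of $x$ by $t$, the projection onto the first $d$ coordinates by $\pi$, and put $z:=(0,\dots,0,-3)$. The map
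$$g(x):=\min\{1,(2-\|x-z\|)_+\}\,\pi(x-z)$$
is semialgebraic and Lipschitz. It vanishes for $t\ge-1$, and its image is a compact neighborhood of $0$ in $\mathbb R^d$. For $f:=(g,t_+)$ we have $\mathcal S=\{t\le0\}$, and $\mathcal F$ coincides with $\mathbb R^d\times\{0\}$ near the origin. Thus (3.2) holds at $\bar x=0$ with $c=1$. $\square$

In these constructions $f$ folds the solution set many times. The next result shows that small frontiers also occur without folding.

**Theorem 4.3** *Let $n=m$ and $\varepsilon>0$. There is a Lipschitz map $f$ such that $\mathcal S$ is nonempty and nowhere dense, $f$ is one-to-one on $\mathcal S$, condition* (OC) *holds at every point of $\mathcal S$, and $\dim_H\mathcal F\le\lfloor m/2\rfloor+\varepsilon$.*

**Proof.** We first construct a closed planar set of dimension close to $1$ that has no opposite normals. Fix $\sigma>0$ and a large integer $q$. Let $D$ be an open convex quadrilateral with no parallel sides such that
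$$[2^{-q},1-2^{-q}]^2\subset D\subset(0,1)^2.$$
For a closed dyadic square $Q$, let $D_Q$ be the corresponding homothetic copy of $D$ in $Q$. Select all dyadic unit squares. Inductively, select a dyadic square of side $2^{-l}$ if it misses $D_{Q'}$ for all larger selected squares $Q'$. The sets $D_Q$ of the selected squares are pairwise disjoint. Let $\Gamma$ be the complement of their union.

An open disc missing $\Gamma$ lies in a single $D_Q$. Hence every proximal normal to $\Gamma$ lies on one of the four rays spanned by the inner normals to the sides of $D$. By Lemma 2.1(ii), so does every Fréchet normal. No two of these rays are opposite.

Let $n_l$ count the selected squares of side $2^{-l}$ in a unit square. If $Q$ is such a square and $l\ge1$, then its parent meets $D_{Q'}$ for some selected $Q'$ of side $2^{-p}$ with $p<l$. (If the parent is selected, take it as $Q'$.) Then $Q\subset Q'\setminus D_{Q'}$, which forces $l-p>q$, and the parent meets $\operatorname{bd}D_{Q'}$. This curve has length at most $4\cdot2^{-p}$. So, with an absolute constant $C$,
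$$n_l\le C\sum_{p<l-q}2^{l-p}n_p\qquad(l\ge1).$$
Choose $q$ with $C\sum_{p>q}2^{-\sigma p}\le1$. Induction gives $n_l\le2^{(1+\sigma)l}$.

A dyadic square of side $2^{-l}$ that meets $\Gamma$ is either selected or meets $\operatorname{bd}D_{Q'}$ for a larger selected $Q'$. The number of such squares in a unit square is therefore $O(2^{(1+\sigma)l})$. Bounded parts of $\Gamma$ thus have upper box dimension at most $1+\sigma$.

Put $A:=\Gamma^{d/2}$ if $d$ is even, and $A:=\Gamma^{(d-1)/2}\times\mathbb R$ if $d$ is odd. For small $\sigma$ we have $\dim_HA\le\lfloor m/2\rfloor+\varepsilon$. The Fréchet normals to $A$ lie in a closed cone $\mathcal R$ with $\mathcal R\cap(-\mathcal R)=\{0\}$. By compactness, there is $\gamma>0$ such that
$$\|\xi+\xi'\|\ge\gamma\max\{\|\xi\|,\|\xi'\|\}\qquad\text{for all }\xi,\xi'\in\mathcal R.\tag{4.3}$$

Define
$$f(u,t):=\big(u,\ |t|+\lambda\operatorname{dist}(u,A)\big).$$
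By (4.1), $\mathcal F=\mathcal S=A\times\{0\}$, and $f$ is the identity on $\mathcal S$. To verify (3.2), take $\nu=(\xi,s)$ with $\xi\in\mathcal R$, a point $(u,t)\notin\mathcal S$, and $(u^*,t^*)\in\widehat\partial\langle\nu,f\rangle(u,t)$. Then
$$t^*\in\widehat\partial(s|\cdot|)(t),\qquad u^*-\xi\in\widehat\partial\big(s\lambda\operatorname{dist}(\cdot,A)\big)(u).$$

If $t\ne0$, then $|s|=|t^*|$ and $\|\xi\|\le\|u^*\|+\lambda|t^*|$.

If $t=0$, then $u\notin A$, and the first inclusion forces $s\ge0$. For a nearest point $a\in A$ to $u$, the function $\|\cdot-a\|$ touches $\operatorname{dist}(\cdot,A)$ from above at $u$. Hence $u^*=\xi+s\lambda\zeta$ with $\zeta:=(u-a)/\|u-a\|\in\mathcal R$. By (4.3), $\|u^*\|\ge\gamma\max\{\|\xi\|,\lambda s\}$.

In both cases (3.2) holds with a uniform constant. $\square$

We close with an example that separates (OC) from a criterion of similar appearance.

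**Example 4.4** Let $f(x)=(|x|,|x|)$ on $\mathbb R$ and $K=\mathbb R^2_+$. This is the nominal problem of [4, Example 3.10]. Its frontier is a single point, so (OC) fails at $\bar x=0$ by Corollary 3.5. Directly, $\nu=(1,-1)$ is normal to the frontier and $\langle\nu,f\rangle\equiv0$, so the constant (1.1) is zero.

The value $\sqrt2$ found in [4] comes from the formula in Proposition 3.2 of that paper, which admits only multipliers with $\langle y^*,y\rangle=\|y\|$. That formula therefore does not agree with (1.1) in general, although the solution map in the example is indeed calm. Our bounds concern (OC). They do not restrict criteria in which the multiplier is aligned with the residual, such as those in [11, 16].
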